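# Generalized Complementarity Problems with Symmetric Positive Definite Jacobians Become Intractable beyond Condition Number $3+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized nonlinear complementarity problem (GNCP) whose two mappings have symmetric Jacobians with all eigenvalues in $[1,\kappa]$. A corollary in a report of Yamashita and Fukushima asserts that every stationary point of the implicit Lagrangian then solves GNCP. We show that, in dimension $n\ge2$, this holds for the whole class if and only if $\kappa<3+2\sqrt2$. For every $\kappa>3+2\sqrt2$, the class itself is intractable in the worst case. Every twice continuously differentiable nonlinear complementarity problem can be rewritten as a member of the class in twice the dimension. Solvability of affine problems, which is decidable in polynomial time up to the threshold, is NP-complete. Randomized algorithms need a number of evaluations exponential in $n$ to reach a small fixed accuracy, even when the solution is unique and nondegenerate and a global error bound holds. We also treat unequal eigenvalue bounds for the two mappings.

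## 1 Introduction

Given $\Phi:R^m\to R^m$, the nonlinear complementarity problem asks for $u\in R^m$ with

$$[\text{NCP}]\qquad u\ge0,\quad \Phi(u)\ge0,\quad u^T\Phi(u)=0.$$

Its generalization to two mappings $E,F:R^n\to R^n$ asks for $x\in R^n$ with

$$[\text{GNCP}]\qquad E(x)\ge0,\quad F(x)\ge0,\quad E(x)^TF(x)=0.$$

Yamashita and Fukushima [18] extended the implicit Lagrangian of Mangasarian and Solodov [11] to GNCP. For $\alpha>1$, it is the function $M_\alpha(x)=\sum_i\psi(E_i(x),F_i(x))$, where

$$\psi(a,b)=ab+\frac1{2\alpha}\Big((a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2\Big).$$

This function is nonnegative and vanishes exactly at the solutions. If $\nabla E(x)$ is nonsingular and $\nabla F(x)\nabla E(x)^{-1}$ is positive definite for all $x$, then all its stationary points are solutions [18, Corollary 2.2]. Other merit functions and conditions of this kind appear in [8, 16]. Facchinei and Kanzow [6] gave an exact condition at a given stationary point for NCP.

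Corollary 2.3 of [18] asserts that it suffices for $\nabla E(x)$ and $\nabla F(x)$ to be symmetric and positive definite. This would let descent methods solve GNCP for the gradients of any two smooth strongly convex functions. Its proof, however, shows only that $\nabla F(x)\nabla E(x)^{-1}$ has positive eigenvalues. Our aim is to find how much of the assertion is true, and whether another merit function or algorithm can recover the rest.

For $p,q\in[0,1)$, let $\mathcal S_n(p,q)$ be the class of continuously differentiable pairs $(E,F)$ with symmetric Jacobians such that

$$\|\nabla E(x)-I\|\le p,\qquad \|\nabla F(x)-I\|\le q\qquad\text{for all }x\in R^n.$$

Up to positive factors, this means that the eigenvalues lie in $[1,\kappa_E]$ and $[1,\kappa_F]$, where $\kappa_E=(1+p)/(1-p)$ and $\kappa_F=(1+q)/(1-q)$. The deciding quantity is

$$\rho=\sqrt{p^2+q^2}.$$

The inequality $\rho<1$ is equivalent to $(\sqrt{\kappa_E}-1)(\sqrt{\kappa_F}-1)<2$. When $\kappa_E=\kappa_F=\kappa$, it reads $\kappa<3+2\sqrt2$.

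This inequality is not new. It is the sharp condition for $AB+BA$ to be positive definite for all symmetric positive definite $A,B$ with given condition numbers, which goes back to Strang [15]. Wachsmuth [17], improving a condition of Nesterov and Scrimali [13], obtained an equivalent bound for unique solvability of quasi-variational inequalities with a potential operator, and showed that it is sharp there. Those results leave open how hard the problem is once the inequality fails. One might hope that two strongly convex potentials would still help. We prove the following.

* For $n\ge2$, the assertion holds on $\mathcal S_n(p,q)$ if and only if $\rho<1$. If $\rho>1$, every merit function that is continuous in $x$ and the data has at least $2^{\lfloor n/2\rfloor}-1$ false local minimizers on some uniquely solvable affine problem (Section 2).
* If $\rho>1$, every $C^2$ NCP in $R^m$ can be rewritten as a problem in $\mathcal S_{2m}(p,q)$. Solvability of affine problems is decidable in polynomial time for $\rho\le1$ and NP-complete for $\rho>1$ (Section 3).
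* If $\rho>1$, randomized algorithms need exponentially many evaluations in the worst case, even with derivatives of all orders. For fixed $p/q$ and a solution in the unit ball, this barrier occurs at a residual of exact order $\rho-1$ (Section 4).
* If $\rho<1$ is close to 1 and $p/q$ is fixed, a plain fixed point iteration is optimal in high dimension, up to a constant factor, among deterministic methods that use values of $E$ and $F$ (Section 4).

NP-completeness is known for unrestricted linear complementarity problems [3], and exponential query bounds are known for unrestricted fixed point problems [7, 14]. What is new here, to our knowledge, is that both hold for two strongly convex gradients, arbitrarily close to the threshold.

Norms are Euclidean norms or the operator norms they induce. The Jacobian $\nabla F$ has rows $\nabla F_i$, and a positive definite matrix need not be symmetric. We write $\mathbf 1$ for the vector of ones. The operations $\min$, $\max$, $|\cdot|$, $z_+=\max(z,0)$ and $z_-=(-z)_+$ act entrywise.

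## 2 Results on Stationary Points

We shall use the natural residual and its fixed point mapping,

$$R(x)=\min(E(x),F(x)),\qquad T(x)=x-R(x).$$

The solutions of GNCP are the zeros of $R$. The componentwise estimate of Luo, Mangasarian, Ren and Solodov [10] gives

$$(1-1/\alpha)\|R(x)\|^2\le M_\alpha(x)\le(\alpha-1)\|R(x)\|^2. \tag{1}$$

**Lemma 2.1** *Let $(E,F)\in\mathcal S_n(p,q)$. Then:*

*(a) $T$ is Lipschitz continuous with constant $\rho$;*

*(b) $2(\nabla E(x)\xi)^T\nabla F(x)\xi\ge(1-\rho^2)\|\xi\|^2$ for all $x,\xi\in R^n$.*

**Proof.** We have $T(x)=\max(x-E(x),x-F(x))$, and the two arguments have Lipschitz constants $p$ and $q$. Part (a) follows by summing the scalar inequality
$$|\max(a,b)-\max(a',b')|^2\le|a-a'|^2+|b-b'|^2.$$
For (b), put $a=\nabla E(x)\xi$ and $b=\nabla F(x)\xi$ in the identity
$$2a^Tb=\|\xi\|^2+\|a+b-\xi\|^2-\|a-\xi\|^2-\|b-\xi\|^2.\qquad\square$$

Now suppose that $\rho\ge1$, and put $c=p/\rho$, $s=q/\rho$ and $\varepsilon=q-s$. Then $c,s>0$ and $c^2+s^2=1$. Also $\varepsilon\ge0$, with equality only if $\rho=1$. For $\tau\ge0$, consider

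$$E(x)=\begin{bmatrix}1+c^2&cs\\cs&s^2\end{bmatrix}x,\qquad F(x)=\begin{bmatrix}c^2-\varepsilon&cs\\cs&1+s^2\end{bmatrix}x+\begin{bmatrix}-\tau\\1\end{bmatrix}. \tag{2}$$

**Lemma 2.2** *The pair (2) belongs to $\mathcal S_2(p,q)$ and has the following properties:*

*(a) GNCP has exactly one solution if $\tau>0$, and exactly two if $\tau=0$ and $\rho>1$.*

*(b) For each $\alpha>1$ and all sufficiently small $\tau>0$, $M_\alpha$ has a stationary point that is not a solution. If $\rho>1$, this point is a strict local minimizer.*

**Proof.** The matrix $\nabla E-I$ is $c$ times a reflection. The matrix $\nabla F-I$ is $s$ times a reflection plus a matrix of norm $\varepsilon$. Hence $(E,F)\in\mathcal S_2(p,q)$.

Put $l=(1+\varepsilon)c/s$. In the variable $z=E(x)$, we have
$$F_1=-\varepsilon z_1+lz_2-\tau,\qquad F_2=-\frac cs z_1+\frac2{s^2}z_2+1.$$
The determinant of this system is $\Delta=\det\nabla F/\det\nabla E>0$. A solution falls under one of two cases.

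Case 1: $z_2=0$. Then $F_1=-\varepsilon z_1-\tau\ge0$, which is impossible if $\tau>0$. If $\tau=0$ and $\varepsilon>0$, it gives $z=0$, which is a solution.

Case 2: $z_2>0$. Then $F_2=0$, which forces $z_1>0$ and hence $F_1=0$. Thus
$$z=\Delta^{-1}\big(2\tau/s^2+l,\ c\tau/s+\varepsilon\big)^T.$$
This vector is positive, and so is a solution, whenever $\tau+\varepsilon>0$. This proves (a).

For (b), note that $\psi$ is continuously differentiable and

$$\psi(a,b)=\tfrac\alpha2(a^2+b^2)-ab\quad\text{if }a\ge\alpha b,\ b\ge\alpha a, \tag{3}$$
$$\psi(a,b)=\tfrac{\alpha^2-1}{2\alpha}a^2\quad\text{if }a\le\alpha b,\ b\ge\alpha a. \tag{4}$$

Put $t=\tau/(\alpha+2\varepsilon+\alpha\varepsilon^2+\alpha l^2)$, and take $\tau>0$ so small that $\alpha^2lt<1$. Consider the point
$$z_1=-(1+\alpha\varepsilon)t,\qquad z_2=\alpha lt.$$
It is not a solution, since $z_1<0$. At this point $F_1=-(\alpha+\varepsilon)t$, and so
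$$z_1-\alpha F_1=(\alpha^2-1)t>0,\qquad F_1-\alpha z_1=\varepsilon(\alpha^2-1)t\ge0.$$
Thus (3) applies to $(z_1,F_1)$, with partial derivatives $\psi_a=-\varepsilon(\alpha^2-1)t$ and $\psi_b=-(\alpha^2-1)t$. Since $F_2>1>\alpha z_2>0$, formula (4) applies near $(z_2,F_2)$. Therefore
$$\frac{\partial M_\alpha}{\partial z_1}=\psi_a-\varepsilon\psi_b=0,\qquad \frac{\partial M_\alpha}{\partial z_2}=l\psi_b+\frac{\alpha^2-1}\alpha z_2=0.$$
If $\varepsilon>0$, then (3) also holds in a neighborhood. There $M_\alpha$ is a positive definite form in $(z_1,F_1)$ plus a positive multiple of $z_2^2$, so it is strongly convex in $z$. $\square$

We can now give the exact range of validity of [18, Corollary 2.3].

**Theorem 2.1** *Let $n\ge2$ and $\alpha>1$. The following conditions are equivalent:*

*(a) for every pair in $\mathcal S_n(p,q)$, every stationary point of $M_\alpha$ solves GNCP;*

*(b) $\rho<1$.*

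**Proof.** If $\rho<1$, then $\nabla F(x)\nabla E(x)^{-1}$ is positive definite by Lemma 2.1(b), and [18, Corollary 2.2] gives (a).

If $\rho\ge1$, take the product of $\lfloor n/2\rfloor$ copies of (2), and add $E_n(x)=F_n(x)=x_n$ if $n$ is odd. The function $M_\alpha$ is a sum over the blocks, so (a) fails by Lemma 2.2(b). $\square$

Write this product problem as $E(x)=Ax$, $F(x)=Bx+b^\tau$. The next theorem shows that changing the merit function does not help, even if the new function is designed for these two matrices.

**Theorem 2.2** *Let $\rho>1$. Let $W:R^n\times R^n\to[0,\infty)$ be continuous, with $W(x,b)=0$ if and only if $x$ solves GNCP for $E(x)=Ax$ and $F(x)=Bx+b$. For all sufficiently small $\tau>0$, the problem with $b=b^\tau$ has a unique solution, and $W(\cdot,b^\tau)$ has at least $2^{\lfloor n/2\rfloor}-1$ other local minimizers. For $W=M_\alpha$, they can be taken strict.*

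**Proof.** By Lemma 2.2(a), $W(\cdot,b^0)$ has exactly $2^{\lfloor n/2\rfloor}$ zeros. Take disjoint closed balls centered at them. In each ball, the value at the center is less than the minimum on the boundary. By continuity, this persists for small $\tau>0$, so each ball contains a local minimizer in its interior. At most one of these is the unique solution.

For $M_\alpha$, choose in each block either the solution or the strict local minimizer of Lemma 2.2(b). $\square$

A counterexample to the corollary that can be checked by hand is
$$E(x)=\begin{bmatrix}3x_1+x_2\\x_1+x_2\end{bmatrix},\qquad F(x)=\begin{bmatrix}x_1+x_2-8\\x_1+3x_2+1\end{bmatrix}.$$
Both Jacobians are symmetric, with eigenvalues $2\pm\sqrt2$. At $x=(-3,7)^T$ we have $\nabla M_2(x)=0$, although $E(x)=(-2,4)^T$.

## 3 Reformulation of NCP as GNCP

Throughout this section $\rho>1$. Fix $c,s>0$ with
$$c^2+s^2=1,\qquad c\le p,\qquad s<q.$$
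Consider NCP for a mapping
$$\Phi(u)=Lu+b+\Phi_0(u),$$
where $\Phi_0$ is $C^2$. Assume that a number $K\ge1$ bounds the norm of the matrix $|L|$, as well as the norms of $\Phi_0$ and its first two derivatives on $R^m$.

For $x=(u,v)\in R^m\times R^m$, put
$$w=sv-cu,\qquad \sigma(w)=\frac{w}{\sqrt{1+\|w\|^2}},\qquad P=|L|+|L|^T.$$
Choose $0<\eta\le c(q-s)/(13K)$, and define $E=\nabla e$ and $F=\nabla f$ by

$$\begin{aligned}
e(x)&=\tfrac12\|u\|^2+\tfrac12\|w\|^2,\\
f(x)&=\tfrac12\|v\|^2+\tfrac12\|w\|^2+\eta h(x)+(\eta sb+2\cdot\mathbf 1)^Tv,\\
h(x)&=-w^T(Lu+b)-\sigma(w)^T\Phi_0(u)+\frac{s^2}{2c}v^TPv.
\end{aligned}\tag{5}$$

When $\eta=0$, this pair lies exactly on the threshold, and the first block of $F$ vanishes on the subspace $w=0$. An arbitrarily small perturbation therefore determines that block completely. The first two terms of $h$ make it a multiple of $\Phi$, and the last term helps complementarity force $w=0$. Recovering a vector field as a transversal derivative is a device also used for min-max problems [4, 2].

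**Theorem 3.1** *The pair defined by (5) belongs to $\mathcal S_{2m}(p,q)$. The mapping $E$ is linear, and $F$ is affine if $\Phi_0=0$. The solutions of GNCP are exactly the points $(u,(c/s)u)$ such that $u$ solves NCP. Moreover,*

$$\|w\|+\eta\|\min(u,\Phi(u))\|\le C\|R(x)\|\qquad\text{for all }x, \tag{6}$$

*where $C$ depends only on $c$ and $s$.*

**Proof.** Below, $C$ denotes constants that depend only on $c$ and $s$. Differentiation shows that $\nabla\sigma$ is symmetric and
$$\|\sigma(w)\|\le\min(1,\|w\|),\quad \nabla\sigma(0)=I,\quad \|\nabla\sigma\|\le1,\quad \|\nabla^2\sigma\|\le6.$$
Along a unit direction in $x$, each of $u,v,w$ moves with speed at most 1. The second derivatives of the three terms of $h$ are therefore bounded by $2K$, $(6+2+1)K$ and $2K/c$. Hence $\eta\|\nabla^2h\|\le13\eta K/c\le q-s$. Since
$$\nabla E-I=c\begin{bmatrix}cI&-sI\\-sI&-cI\end{bmatrix},\qquad \nabla F-I=s\begin{bmatrix}-sI&-cI\\-cI&sI\end{bmatrix}+\eta\nabla^2h,$$
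and both block matrices are orthogonal, we obtain $(E,F)\in\mathcal S_{2m}(p,q)$.

Let superscripts denote the two blocks. We have $E^1=u-cw$, $E^2=sw$ and
$$F^1-\eta c\Phi(u)=-cw+\eta\big[c(\nabla\sigma(w)-I)\Phi_0(u)-L^Tw-\nabla\Phi_0(u)^T\sigma(w)\big].$$
As $\eta K\le1/13$, it follows that

$$\|F^1-\eta c\Phi(u)\|\le(1+8\eta K)\|w\|\le2\|w\|. \tag{7}$$

Substituting $v=(cu+w)/s$, we also obtain

$$F^2=sw+N_1u+N_2w+2\cdot\mathbf 1-\eta s\nabla\sigma(w)\Phi_0(u)\ \ge\ sw+N_1u+N_2w+\mathbf 1, \tag{8}$$

where
$$N_1=\frac csI+\eta s(P-L),\qquad N_2=\frac1sI+\frac{\eta s}cP.$$
These two matrices have nonnegative entries and norms at most $C$.

We now prove (6). Since $R\le E$, we have $\|E_-\|\le\|R\|$. This gives $\|w_-\|\le C\|R\|$, and then $\|u_-\|\le C\|R\|$ because $u=E^1+cw$. The vector $y=N_1u_-+N_2w_-$ is thus nonnegative, with $\|y\|\le C\|R\|$. By (8), $R^2\ge sw-y$, so $\|w_+\|\le C\|R\|$. Hence $\|w\|\le C\|R\|$.

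By (7),
$$\|R^1-\min(u,\eta c\Phi(u))\|\le3\|w\|.$$
For real $a,a'$ and $0<\lambda\le1$, we have $|\min(a,\lambda a')|\ge\lambda|\min(a,a')|$. Taking $\lambda=\eta c$ yields (6).

By (6), every solution of GNCP has $w=0$, with $u$ solving NCP. Conversely, at such a point $E=(u,0)$, $F^1=\eta c\Phi(u)$ by (7), and $F^2\ge\mathbf 1$ by (8). The point therefore solves GNCP. $\square$

If only the solution set matters, no bounds on $\Phi$ are needed.

**Corollary 3.1** *Let $\rho>1$. For every $C^2$ mapping $\Phi:R^m\to R^m$, there is a pair in $\mathcal S_{2m}(p,q)$ whose solutions are exactly the points $(u,(c/s)u)$ with $u$ a solution of NCP.*

**Proof.** Take a smooth, locally finite partition of unity $\{\chi_j\}_{j\ge1}$ with compact supports. Choose $\lambda_j>0$ so that $\lambda_j\chi_j\Phi$ and its first two derivatives are bounded by $2^{-j}$. Then $\Phi_0=(\sum_j\lambda_j\chi_j)\Phi$ is $\Phi$ times a positive function, so its NCP has the same solutions. Apply Theorem 3.1 with $L=0$, $b=0$ and $K=1$. $\square$

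**Corollary 3.2** *Fix $p,q\in[0,1)$. For affine pairs in $\bigcup_n\mathcal S_n(p,q)$ with rational data, deciding whether GNCP has a solution takes polynomial time if $\rho\le1$, and is NP-complete if $\rho>1$.*

**Proof.** The substitution $z=E(x)$ gives a linear complementarity problem with matrix $\nabla F\,\nabla E^{-1}$, so the question is in NP. If $\rho\le1$, this matrix is positive semidefinite by Lemma 2.1(b). Such problems can be decided in polynomial time [9].

Let $\rho>1$. Rational points are dense on the unit circle, so we may fix rational $c,s$ as above and a rational $\eta_0\in(0,c(q-s)/13]$. Given rational $L$ and $b$, apply Theorem 3.1 with $\Phi_0=0$, $K=1+\sum_{ij}|L_{ij}|$ and $\eta=\eta_0/K$. This is a polynomial reduction from solvability of the general linear complementarity problem, which is NP-complete [3]. $\square$

## 4 Bounds on the Number of Evaluations

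We next give a lower bound that needs no complexity assumption and concerns problems known to have one well-behaved solution. A *query* at a point returns the values and all derivatives of the unknown mappings at that point.

We first hide the zero of a vector field at the end of a long path. This idea is due to Hirsch, Papadimitriou and Vavasis [7], and Rubinstein [14] adapted it to the Euclidean norm. Smooth hard fields are also used in [2]. We need a unique zero, a global error bound and second derivatives bounded independently of the dimension, so we give a complete construction.

**Lemma 4.1** *There are absolute constants $K\ge1$ and $\delta_0>0$ such that, for every sufficiently large $m$, there is a random $C^\infty$ mapping $\Theta:R^m\to R^m$ with the following properties:*

*(a) $\Theta(y)-y$ and its first two derivatives are bounded by $K$.*

*(b) $\Theta$ has a zero $y^*$, and $\|\Theta(y)\|\ge\delta_0\|y-y^*\|$ for all $y$.*

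*(c) Any algorithm making at most $e^{\delta_0m}$ queries has probability at most $e^{-\delta_0m}$ of querying a point within distance $\delta_0$ of $y^*$.*

**Proof.** All constants in this proof are absolute. Write $y=(z,\zeta)\in R^{m-1}\times R$, and let $a_0$ be the first coordinate vector of $R^{m-1}$. Let $N\ge7$, and let $a_1,\dots,a_N\in R^{m-1}$ be unit vectors with

$$|a_j^Ta_k|\le1/16\qquad(0\le j<k\le N). \tag{9}$$

The Gram matrix of at most nine of these vectors has all eigenvalues at least $1/2$.

Fix a smooth nonincreasing function $\theta$ with $\theta=1$ on $(-\infty,0]$, $\theta=0$ on $[1,\infty)$, $\theta(1/2)=1/2$ and $\theta'(1/2)<0$. Let $\varphi(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $\varphi(t)=0$ otherwise.

*Step 1: The path.* Define
$$\gamma(t)=t\theta(t)a_0+\sum_{k=1}^N\varphi(t-k)a_k,\qquad t\le N-1.$$
At most four terms of the sum are nonzero at any $t$. Thus $\gamma(t)=ta_0$ for $t\le-1$, $\|\gamma(t)\|\le5$ for $t\ge-1$, and the first three derivatives of $\gamma$ are bounded by a constant $C_1$. We claim that, for some $\delta_1\in(0,1]$,

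$$\|\gamma(t')-\gamma(t)\|\ge\delta_1\min(1,t'-t)\qquad(t<t'\le N-1). \tag{10}$$

The difference involves at most nine vectors, so it suffices to find one large coefficient. If $t'\le0$, the coefficient of $a_0$ is $t'-t$. Otherwise, choose $k\in\{1,\dots,N\}$ with $t'-k\in(-3/2,-1/2]$. The function $\varphi$ is nondecreasing on $(-\infty,0]$, and $\varphi'$ has a positive lower bound on $[-7/4,-1/2]$. The coefficient of $a_k$ is therefore at least a constant times $\min(1/4,t'-t)$. This proves (10), which also implies $\|\gamma'\|\ge\delta_1$.

*Step 2: The tube.* Fix $0<r_0<\delta_1/4$ with $C_1(2r_0+4C_1r_0/\delta_1)\le\delta_1^2/2$. Let $U$ be the set of $z$ for which some $t<N-1$ satisfies
$$\|z-\gamma(t)\|<2r_0,\qquad(\gamma(t)-z)^T\gamma'(t)=0.$$
This $t$ is unique. Indeed, two such values differ by at most $4r_0/\delta_1$ by (10). Between them, the derivative of $(\gamma-z)^T\gamma'$ is
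$$D=\|\gamma'\|^2+(\gamma-z)^T\gamma''\ge\delta_1^2/2,$$
so they coincide.

By the implicit function theorem, $U$ is open and $t=t(z)$ is smooth, with gradient $\gamma'(t)/D$. This formula bounds the first two derivatives of $t(z)$ by constants.

*Step 3: The field.* For $z\in U$, put $t=t(z)$ and $r^2=\|z-\gamma(t)\|^2+\zeta^2$, and define
$$g(y)=\theta(r^2/r_0^2)\,\theta(t-N+3),$$
$$\Psi(y)=\Big(g(y)\big(z-\gamma(t)+\zeta\gamma'(t)\big),\ 1-2g(y)\Big).$$
For $z\notin U$, put $g=0$ and $\Psi=(0,1)$.

If $g(y)\ne0$, then $|\zeta|\le r_0$ and $z$ belongs to
$$\{\gamma(t)+\nu:\ t\le N-2,\ \nu^T\gamma'(t)=0,\ \|\nu\|\le r_0\}.$$
This is a closed set contained in $U$. Hence $\Psi$ is smooth, and $\Psi$ and its first two derivatives are bounded by constants.

Put $t^*=N-5/2$ and $y^*=(\gamma(t^*),0)$. Then $\Psi(y^*)=0$ and $\|y^*\|\le5$. We show that

$$\min(1,\|y-y^*\|)\le C\|\Psi(y)\|. \tag{11}$$

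We may assume that $\omega=\|\Psi(y)\|\le1/2$. Then $|g-1/2|\le\omega/2$, so $g\ge1/4$. By orthogonality, the first block of $\Psi$ has norm at least $\delta_1r/4$. Hence $r\le C\omega$, and
$$|\theta(t-N+3)-1/2|\le|g-1/2|+1-\theta(r^2/r_0^2)\le C\omega.$$
Since $\theta$ is monotone and $\theta'(1/2)<0$, this gives $\min(1,|t-t^*|)\le C\omega$. Now (11) follows from $\|y-y^*\|\le r+C_1|t-t^*|$.

*Step 4: Joining the field to the identity.* Let $\Pi$ exchange the first and last coordinates of $R^m$. Put $\chi(y)=\theta(\|y\|^2-49)$ and
$$\Theta_N(y)=\chi(y)\Pi\Psi(y)+(1-\chi(y))y.$$
This mapping satisfies (a).

Write $y=(y_1,y')$ with $y_1\in R$, and suppose that $\|y\|\ge7$. Only the straight part of the path is relevant there, so $\Pi\Psi(y)=(1-2g,\ gy')$. Here $g=\theta(\|y'\|^2/r_0^2)$ if $y_1<0$, and $g=0$ otherwise. Thus
$$\Theta_N(y)=\big(\chi(1-2g)+(1-\chi)y_1,\ (\chi g+1-\chi)y'\big).$$
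This vector is not zero. If $y'=0$, then $1-2g$ is the sign of $y_1$, so the first component is nonzero. If $y'\ne0$, the second block vanishes only when $\chi=1$ and $g=0$, and then the first component is 1.

On the shell $49\le\|y\|^2\le50$, the norm of $\Theta_N$ is a continuous function of $(y_1,\|y'\|)$ that does not depend on $m$, $N$ or the $a_k$. By compactness, it has a positive absolute lower bound. Inside the shell we have (11). Outside it, $\|\Theta_N(y)\|=\|y\|\ge\|y-y^*\|/2$. Since $\|y-y^*\|\le13$ on and inside the shell, (b) follows.

*Step 5: What a query reveals.* Say that $y$ is *aligned* with $a_k$ if $\|z\|\le6$ and $a_k^Tz\ge1/32$.

Suppose that $1\le t\le N-1$ and $\|z-\gamma(t)\|\le r_0$. One coefficient of $\gamma(t)$ is at least $\varphi(1/2)$, so $\|\gamma(t)\|\ge\varphi(1/2)/\sqrt2\ge1/2$. As $r_0<1/4$, we get $z^T\gamma(t)\ge1/8$. The coefficients are nonnegative and sum to at most 4. Hence $y$ is aligned with some $a_k$ with $k>t-2$.

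Now let $7\le j\le N$, and let $\Theta_j$ be the mapping built from $a_0,\dots,a_j$. Suppose that $y$ is aligned with no $a_k$ with $k\ge j-4$. Then $z$, and every point sufficiently near it, is at distance more than $r_0$ from $\gamma([j-3,N-1])$. At such points, the function $g$ of either construction can be nonzero only if its parameter satisfies $t<j-3$. The two paths agree for $t\le j-1$, and both cutoffs in $t$ equal 1 for $t<j-3$. Consequently,

$$\Theta_N=\Theta_j\text{ near }y,\qquad \|y-y^*\|>r_0. \tag{12}$$

*Step 6: The random choice.* Let $J=\lfloor e^{\delta_0m}\rfloor$ and $N=7J$. Draw $a_1,\dots,a_N$ independently and uniformly from the unit sphere. Define $\Theta_j$ to be the identity if $a_0,\dots,a_j$ violate (9), and put $\Theta=\Theta_N$. Then (a) and (b) always hold.

For a fixed unit vector $\xi$, the probability that $a_k^T\xi\ge\beta$ is at most $e^{-(m-1)\beta^2/2}$ [1, Lemma 2.2]. Hence, for some $\delta_2>0$, a fixed point is aligned with $a_k$ with probability at most $e^{-\delta_2m}$, and (9) fails with probability at most $(N+1)^2e^{-\delta_2m}$.

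Fix the random choices of the algorithm, and run it with its $i$th query answered by $\Theta_{7i}$. In this run, the $i$th query depends only on $a_1,\dots,a_{7i-7}$. Except with probability
$$\big(JN+(N+1)^2\big)e^{-\delta_2m},$$
condition (9) holds and, for every $i$, the $i$th query is aligned with no $a_k$ with $k\ge7i-4$. By (12), the run then coincides with the run on $\Theta$, and every query is at distance more than $r_0$ from $y^*$. Taking $\delta_0$ small enough proves (c). $\square$

Theorem 3.1 carries this construction into our class with no dependence on the dimension.

**Theorem 4.1** *Let $\rho>1$. There is a $\delta>0$, depending only on $p/q$, such that for every sufficiently large even $n$, the class $\mathcal S_n(p,q)$ contains a family of $C^\infty$ pairs with the following properties:*

*(a) Each problem has a unique solution $x^*$, and $\|x^*\|\le1$. Strict complementarity holds at $x^*$, and the gradients of the active components are linearly independent.*

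*(b) For all $x$, $\ \delta(\rho-1)\|x-x^*\|\le\|R(x)\|\le3\|x-x^*\|$.*

*(c) For every randomized algorithm making at most $e^{\delta n}$ queries, there is a member of the family on which, with probability at least $1-e^{-\delta n}$, the output $x$ satisfies*
$$\|x-x^*\|\ge\delta,\qquad\|R(x)\|\ge\delta^2(\rho-1).$$

**Proof.** Let $n=2m$, and take $\Theta$ and $K$ from Lemma 4.1. Put
$$u^0=(K+1)\mathbf 1,\qquad\Phi(u)=\Theta(u-u^0).$$
This has the form required in Section 3, with $L=I$ and $b=-u^0$. By Lemma 4.1(a), $\|y^*\|\le K$ and $\Phi(u)<u$ for all $u$. Hence $\min(u,\Phi(u))=\Phi(u)$, and NCP has the unique solution $u^*=u^0+y^*>0$.

Apply Theorem 3.1 with
$$c=p/\rho,\qquad s=q/\rho,\qquad\eta=\frac{cs(\rho-1)}{13K}.$$
The unique solution of GNCP is $x^*=(u^*,(c/s)u^*)$. By (6) and Lemma 4.1(b),
$$\|x-x^*\|\le C(\|w\|+\|u-u^*\|)\le\frac{C'}{\rho-1}\|R(x)\|,$$
where $C$ and $C'$ depend only on $p/q$. The upper bound in (b) follows from Lemma 2.1(a).

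At $x^*$ we have $E^1=u^*>0$ and $F^2\ge\mathbf 1$, so strict complementarity holds. Near $x^*$, the components of $R$ are therefore the active components of $E$ and $F$. By (b), their Jacobian at $x^*$ is nonsingular.

By (5), a query at $x=(u,v)$ can be answered with one query of $\Theta$ at $u-u^0$. Count the output as one more query. Lemma 4.1(c) then gives $\|x-x^*\|\ge\delta_0$ with probability at least $1-e^{-\delta_0m}$. By averaging, the same holds for some fixed $\Theta$.

Finally, put $x^0=(u^0,(c/s)u^0)$ and $\Lambda=K/s$, so that $\|x^*-x^0\|\le\Lambda$. Replace $E(x)$ by $E(x^0+\Lambda x)/\Lambda$, and do the same for $F$. This preserves the class and (b), puts the solution in the unit ball, and divides distances by $\Lambda$. A sufficiently small $\delta$ now gives all the assertions. $\square$

By (1), the implicit Lagrangian of these problems lies between two multiples of $\|x-x^*\|^2$ that do not depend on $n$. The hypotheses of the local uniqueness result [18, Theorem 2.3] hold as well. Neither property makes the solution accessible.

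The residual level in Theorem 4.1 has the right order. This follows from a standard damped iteration; see [5] for such methods applied to mildly expansive mappings.

**Theorem 4.2** *Let $\rho>1$, and let $(E,F)\in\mathcal S_n(p,q)$ have a solution $x^*$ with $\|x^*\|\le1$. Put $\mu=\rho-1$, $x^0=0$ and $x^{k+1}=(1-2\mu)T(x^k)$. Then $\|R(x^k)\|\le9\mu$ for all $k\ge\mu^{-1}\ln(4/\mu)$.*

**Proof.** Since $\rho<\sqrt2$, we have $2\mu<1$. By Lemma 2.1(a), the iteration mapping has Lipschitz constant $(1-2\mu)(1+\mu)\le1-\mu$. Thus
$$\|x^{k+1}-x^*\|\le(1-\mu)\|x^k-x^*\|+2\mu.$$
By induction, $\|x^k-x^*\|\le2$, and so $\|T(x^k)\|\le1+2\rho\le4$. It follows that
$$\|R(x^k)\|\le\|x^k-x^{k+1}\|+2\mu\|T(x^k)\|\le4(1-\mu)^k+8\mu.\qquad\square$$

When $\rho<1$, the iteration $x^{k+1}=T(x^k)$ reduces the distance to the unique solution by a factor $\epsilon$ in $\lceil(1-\rho)^{-1}\ln(1/\epsilon)\rceil$ steps. Since $E$ and $F$ are gradients, one might expect acceleration to replace $(1-\rho)^{-1}$ by its square root. Our last theorem excludes this for deterministic methods. Its proof uses the resisting oracle technique of [12].

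**Theorem 4.3** *Let $p,q>0$ and $\rho<1$, and put*
$$\lambda=\Big(1+\frac{\rho^2(1-\rho)}{p^2q^2}\Big)^{-1}.$$
*Let $n\ge8k+8$ be even. For every deterministic algorithm that uses only the values of $E$ and $F$ at $k$ points, there is an affine pair in $\mathcal S_n(p,q)$ whose solution $x^*$ has norm 1 and on which the output $x$ satisfies $\|x-x^*\|\ge\lambda^{k+1}/\sqrt2$.*

**Proof.** Put $c=p/\rho$, $s=q/\rho$ and $N=2k+2$. For orthonormal $a_1,\dots,a_N\in R^{n/2}$, let $V=\sum_{j<N}a_{j+1}a_j^T$. For $x=(u,v)$, define
$$E(x)=x+p\begin{bmatrix}cI&-sI\\-sI&-cI\end{bmatrix}x+\begin{bmatrix}2\cdot\mathbf 1\\0\end{bmatrix},\qquad
F(x)=x+q\begin{bmatrix}-sI&-cV\\-cV^T&sI\end{bmatrix}x+\begin{bmatrix}-\beta a_1\\2\cdot\mathbf 1\end{bmatrix}.$$
The square of the second block matrix is block diagonal, with blocks $s^2I+c^2VV^T$ and $s^2I+c^2V^TV$. Hence $(E,F)\in\mathcal S_n(p,q)$.

Since $\lambda=pqcs/((1-pc)(1-qs))$, the equations $E^2=F^1=0$ have the solution
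$$u^*=\frac\beta{1-qs}\sum_{j=1}^N\lambda^{j-1}a_j,\qquad v^*=\frac{ps}{1-pc}\,u^*.$$
Choose $\beta>0$, independently of the $a_j$, so that $\|x^*\|=1$. Both Jacobians have norm less than 2, so $E^1(x^*)$ and $F^2(x^*)$ are positive. Thus $x^*$ solves GNCP.

Fix $a_1$. After the $i$th evaluation point is announced, choose $a_{i+1}$ orthogonal to $a_1,\dots,a_i$ and to both blocks of all points announced so far. All later vectors will also be orthogonal to these blocks. The $i$th answer is therefore determined by $a_1,\dots,a_{i+1}$.

After the output is announced, choose $a_{k+2},\dots,a_N$ in the same way, orthogonal also to both blocks of the output. This is possible because $n/2\ge4k+4$. Then
$$\|x-x^*\|^2\ge\frac{\sum_{j=k+2}^N\lambda^{2j}}{\sum_{j=1}^N\lambda^{2j}}=\frac{\lambda^{2k+2}}{1+\lambda^{2k+2}}\ge\frac{\lambda^{2k+2}}2.\qquad\square$$

For $p=q$, reaching distance $\epsilon$ in high dimension thus requires
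$$k+1\ge\frac{\rho^2}{4(1-\rho)}\ln\frac1{\sqrt2\,\epsilon}.$$
As $\rho\to1$ and $\epsilon\to0$, the plain iteration is within a factor $4+o(1)$ of this bound.

## 5 Conclusion

For GNCP with symmetric positive definite Jacobians in dimension at least two, uniform eigenvalue bounds guarantee that stationary points of the implicit Lagrangian are solutions exactly when $(\sqrt{\kappa_E}-1)(\sqrt{\kappa_F}-1)<2$. When this product exceeds 2, the class contains a reformulation of every $C^2$ nonlinear complementarity problem. Its affine case is then NP-complete, and its smooth case needs exponentially many evaluations in the worst case. Any efficient method beyond the threshold must therefore rely on more than symmetry and eigenvalue bounds.
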